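# LEJA SHIFTS WITH CHRISTOFFEL WEIGHTS AND THE PRICE OF RESTARTING THE LANCZOS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicitly restarted Lanczos method seeks the $k$ smallest eigenvalues of a symmetric matrix in a subspace of fixed dimension $k+p$. Its speed depends on shifts that must be chosen while the spectrum is still unknown. We ask how close the best shift strategy can come to the unrestarted Lanczos process, matrix by matrix. In exact arithmetic, the answer is a factor two in the number of restarts. We introduce Leja shifts weighted by the Christoffel function of the unrestarted process. For every $j\ge0$ and $p\ge1$, the eigenvector error after $2j$ restarts is at most a constant times the residual that the unrestarted process reaches at the cost of $j$ restarts. For fixed $k$, the constant is polynomial in the reciprocals of the smallest nonzero eigenvector component of the initial vector and of the smallest relative gap between distinct eigenvalues. No deterministic strategy admits such a bound with $2j-1$ restarts. A factor arbitrarily close to two can be necessary even to come within $45^\circ$ of the first eigenvector.

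**Key words.** Lanczos method, implicit restart, Leja points, Christoffel function.

**AMS subject classification.** 65F15.

## 1. Introduction.

The Implicitly Restarted Lanczos (IRL) method [6, 13] limits storage by alternating $p$ Lanczos steps with the application of $p$ shifts. Calvetti, Reichel and Sorensen [6] proposed Leja points as shifts and attributed their success to memory: every new shift takes all earlier ones into account. They also observed that their analysis favors an interval which is hard to locate from the small matrices that the method produces.

This suggests the question of the present paper. *If a shift strategy may remember everything it has seen, how much does restarting still cost?* We compare with the unrestarted Lanczos process for the same matrix and initial vector. The comparison therefore includes the benefit of outliers, gaps in the spectrum and superlinear convergence.

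Let $\mathbf E_j$ be the IRL subspace after $j$ restarts. Let $\rho_j$ be the residual norm of the $k$th Ritz pair of the unrestarted process after the same number of matrix-vector products. We show that one change of weight function in the Leja rule gives, for the desired eigenvectors $u_1,\dots,u_k$,

$$\operatorname{dist}(u_i,\mathbf E_{2j})\le \delta^{-1}B^{10}\rho_j,\qquad j=0,1,2,\dots. \tag{1.1}$$

Here the spectrum is scaled to $[0,1]$ and $\delta$ is its smallest gap. The constant $B$, defined in (2.2), depends only on the initial vector and the first $k$ gaps. The rule needs neither spectral information nor a tolerance, and $p=1$ is allowed. Section 5 shows that $2j$ cannot be replaced by $2j-1$ for any deterministic strategy and any finite constant.

The convergence results for polynomial restarts known to us are of a different kind. They establish convergence for exact shifts [2, 13], or give rates for filters built on a fixed set containing the undesired eigenvalues [4, 6]. Casulli, Kressner and Shao [7] note that the usual restarts lack a comparison with the unrestarted process. They obtain one by giving up polynomial filters, with a subspace whose dimension grows as the tolerance and the gap decrease. Running the Lanczos recurrence twice [8] also costs a factor two, but yields eigenvectors only in the second pass. For linear systems, step sizes that reproduce a given conjugate gradient iterate exist when the problem is known in advance [1].

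We use several earlier ideas. Spectral information was extracted from polynomial iterations through modified moments in [5, 10]. Lanczos polynomials were used to exclude eigenvalues in [9], and Christoffel weights to select approximation nodes in [11]. Lemma 3.4 adapts the main argument of Andrievskii and Nazarov [3]; see also Pouchol [12].

All results assume exact arithmetic. The constant in (1.1) is large, and we make no claim about numerical stability.

Section 2 shows that an implicit restart loses no spectral information. The new shifts are analyzed in Section 3. Section 4 states two algorithms, the second of which removes the dependence on gaps when a tolerance is prescribed. Lower bounds occupy Section 5, and Section 6 concludes.

## 2. The restarted and the unrestarted process.

Let $A$ be real and symmetric, and write the unit initial vector as

$$v=\sum_{i=1}^n s_iu_i,\qquad s_i>0,\qquad Au_i=\lambda_iu_i,\qquad \|u_i\|=1,\qquad \lambda_1<\dots<\lambda_n. \tag{2.1}$$

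Eigenvalues that do not occur in (2.1) are invisible to both processes and are ignored. We call $\lambda_1,\dots,\lambda_k$ desired. Let $k,p\ge1$ and $\ell=k+p<n$. Our shift rules commute with increasing affine maps of the spectrum, so in Sections 2–4 we assume $\lambda_1=0$ and $\lambda_n=1$. Define

$$\sigma=\min_i s_i,\qquad \gamma=\min_{i\le k}(\lambda_{i+1}-\lambda_i),\qquad \delta=\min_{i<n}(\lambda_{i+1}-\lambda_i),\qquad B=\frac{8}{\sigma^2\gamma^k}. \tag{2.2}$$

Since $3\le n\le\sigma^{-2}$, we have $B\ge B\gamma\ge24$. For a polynomial $P$ we write $\|P\|=\|P(A)v\|$.

Denote the shifts by $z_0,z_1,\dots$, and put $\psi_m(x)=\prod_{t<m}(x-z_t)$. In cycle $j$, that is, after $j$ restarts, the IRL method has used $N_j=\ell+jp$ matrix-vector products. It holds a Lanczos factorization for the subspace

$$\mathbf E_j=\{\psi_{jp}(A)R(A)v:\ \deg R<\ell\};$$

see [6, Section 2]. It then selects $z_{jp},\dots,z_{(j+1)p-1}$. If $\psi_{jp}$ is nonzero at no more than $\ell$ eigenvalues, then $\mathbf E_j$ is spanned by the corresponding eigenvectors. In that case the method *terminates*, and we set $\mathbf E_J=\mathbf E_j$ for $J>j$.

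Let $\theta^{(j)}_1<\theta^{(j)}_2<\cdots$ be the Ritz values of the unrestarted process after $N_j$ steps. Let $\rho_j$ be the residual norm of the Ritz pair belonging to $\theta^{(j)}_k$. If $N_j\ge n$, the Ritz values are the eigenvalues and $\rho_j=0$. By interlacing, $\theta_i^{(j)}\ge\theta_i^{(j+1)}\ge\lambda_i$.

The Christoffel function of degree $N$ is

$$\omega_N(x)=\min\{\|P\|^2:\ \deg P\le N,\ P(x)=1\}.$$

The definition gives

$$\omega_{N+1}\le\omega_N\le1,\qquad \omega_N(\lambda_i)\ge\sigma^2,\qquad \omega_N(x)P(x)^2\le\|P\|^2\quad(\deg P\le N). \tag{2.3}$$

For $N<n$ we have $\omega_N=1/\sum_{t=0}^N\pi_t^2$, where the $\pi_t$ are the orthonormal Lanczos polynomials. For $N\ge n$, the function $\omega_N$ vanishes off the spectrum.

**THEOREM 2.1.** *Suppose that the IRL method, with any shifts, has not terminated by cycle $j$. The shifts, tridiagonal matrices and residual norms of cycles $0,\dots,j$ determine the moments $v^TA^tv$ for $t\le2N_j$. Hence they determine the $\theta_i^{(j)}$, $\rho_j$ and $\omega_{N_j}$.*

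*Proof.* An $\ell$-step factorization determines the moments of its initial vector up to order $2\ell$. This settles $j=0$. If the claim holds for $j-1$, then $\|\psi_{jp}\|$ is known, because $jp\le N_{j-1}$. Cycle $j$ therefore supplies $v^TA^t\psi_{jp}(A)^2v$ for $0\le t\le2\ell$. The monic polynomials $x^t\psi_{jp}^2$ have degrees $2jp,\dots,2N_j$, so the new moments follow one at a time. $\square$

## 3. Shift selection.

The shift $z_m$ is selected in cycle $j=\lfloor m/p\rfloor$, and $N_j\ge m+k+1$. Put

$$a_m=\tfrac14\big(3\theta^{(j)}_k+\theta^{(j)}_{k+1}\big),\qquad c_m=\omega_{N_j},\qquad w_m(x)=(x-a_m)\,c_m(x).$$

We let $z_m\ge a_m$ be any point such that

$$w_m(z_m)|\psi_m(z_m)|=\max_{x\ge a_m}w_m(x)|\psi_m(x)|. \tag{3.1}$$

The linear factor is modeled on the weight in [6, (4.6)]. The factor $c_m(x)$ bounds the squared component that $v$ can have at $x$, given the data so far. It replaces the estimate of the right endpoint, and it keeps shifts out of regions already shown to be empty.

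Both $a_m$ and $c_m$ are nonincreasing in $m$, and

$$a_m\ge a_*:=\tfrac14(3\lambda_k+\lambda_{k+1})\ge\lambda_k+\gamma/4 .$$

Write $\Psi_m=\max_{i>k}|\psi_m(\lambda_i)|$. As long as $\Psi_m>0$, the maximum in (3.1) exists and is positive. Indeed, for $N_j<n$ the function $c_m$ is positive and $O(x^{-2N_j})$, while for $N_j\ge n$ the maximum is taken over the undesired eigenvalues. The shifts are therefore distinct. They exceed $\lambda_k$, so

$$|\psi_m(\lambda_i)|\ge|\psi_m(\lambda_k)|>0,\qquad i\le k. \tag{3.2}$$

If the method has not terminated by cycle $J$, then $\psi_{Jp}$ is nonzero at more than $p$ undesired eigenvalues. Hence $\Psi_m>0$, and (3.1) defines $z_m$, for all $m\le(J+1)p$.

The first lemma shows that shifts chosen with little information do limited harm.

**LEMMA 3.1.** *For $x\ge a_*$ we have $c_m(x)|\psi_m(x)|\le|\psi_m(\lambda_k)|$. In particular, $\Psi_m\le\sigma^{-2}|\psi_m(\lambda_k)|$.*

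*Proof.* We use induction, starting from $c_0\le1$. For $a_*\le x\le z_m$, the induction step follows from $|x-z_m|\le z_m-\lambda_k$ and $c_{m+1}\le c_m$. For $x>z_m$,

$$c_{m+1}(x)|\psi_{m+1}(x)|\le w_m(x)|\psi_m(x)|\le(z_m-a_m)c_m(z_m)|\psi_m(z_m)|\le(z_m-\lambda_k)|\psi_m(\lambda_k)|.$$

The right-hand side equals $|\psi_{m+1}(\lambda_k)|$. The second claim follows from (2.3). $\square$

In the next two lemmas we fix $j$ and assume

$$N_j<n,\qquad \rho:=\rho_j<B^{-4}. \tag{3.3}$$

We abbreviate $\theta_i=\theta_i^{(j)}$, $\omega=\omega_{N_j}$, $b=\frac12(\theta_k+\theta_{k+1})$ and $\chi(x)=\prod_{i\le k}(x-\lambda_i)$.

**LEMMA 3.2.** *Assume (3.3).*

*(a) We have $\lambda_{k+1}>b$, and $b-a_m\ge\gamma/8$ for $m\ge jp$. Moreover, $\omega<B^{-2}$ on $[a_*,b]$.*

*(b) There is a polynomial $Q$ of degree $(j+1)p$ with $Q(\lambda_k)=1$ such that $|Q(x)|\le B^2\rho$ whenever $x\ge b$ and $\omega(x)\ge B^{-2}$.*

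*Proof.* The zeros of $\pi=\pi_{N_j}$ are the $\theta_i$. The $i$th Ritz vector is generated by $P_i=\pi/(x-\theta_i)$, and its residual norm is $1/\|P_i\|\le1$. Gauss quadrature gives $\|P_i\|\le|P_i(\theta_i)|$. Thus

$$|\pi'(\theta_k)|\ge1/\rho,\qquad |\pi'(\theta_{k+1})|\ge1. \tag{3.4}$$

Factor $\pi=\tilde\chi q$ with $\tilde\chi=\prod_{i\le k}(x-\theta_i)$. Since $|\tilde\chi'(\theta_k)|\le1$ and the zeros of $q$ exceed $\theta_k$, we have $|q(x)|\ge1/\rho$ for $x\le\theta_k$. As $|\pi(\lambda_i)|\le1/\sigma$, it follows that $|\tilde\chi(\lambda_i)|\le\rho/\sigma$ for $i\le k$. Interpolate $\tilde\chi-\chi$ at $\lambda_1,\dots,\lambda_k$ and compare the coefficients of $x^{k-1}$. This yields

$$\sum_{i\le k}(\theta_i-\lambda_i)\le\sum_{i\le k}\frac{|\tilde\chi(\lambda_i)|}{|\chi'(\lambda_i)|}\le\frac{\rho}{\sigma\gamma^{k-1}}\sum_{i\le k}\frac1{(i-1)!\,(k-i)!}\le\frac{2\rho}{\sigma\gamma^{k-1}}\le\frac\gamma8. \tag{3.5}$$

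Hence $\Delta:=\theta_{k+1}-\theta_k\ge7\gamma/8$, and $b-a_m\ge\Delta/4\ge\gamma/8$ for $m\ge jp$.

The function

$$f(x)=\frac{\Delta\,|\pi(x)|}{(x-\theta_k)(\theta_{k+1}-x)}$$

is log-concave on $[\theta_k,\theta_{k+1}]$, being the modulus of a polynomial whose zeros are real and lie outside this interval. By (3.4), $f\ge\rho^{-1/2}$ on $[\theta_k,b]$. For $x\in[a_*,b]$ we have $x-\theta_k\ge\gamma/8$ by (3.5), and so

$$|\pi(x)|\ge\frac{\gamma}{16}\rho^{-1/2}>\frac{\gamma B^2}{16}>B.$$

Therefore $\omega(x)\le\pi(x)^{-2}<B^{-2}$. Since $\lambda_{k+1}\ge a_*$ and $\omega(\lambda_{k+1})\ge\sigma^2>B^{-2}$, we conclude that $\lambda_{k+1}>b$.

For (b), take $Q=q/q(\lambda_k)$. If $x\ge b$, then (3.5) gives $x-\theta_k\ge\gamma/3$ and $x-\theta_i\ge\gamma$ for $i<k$. Thus $|\tilde\chi(x)|\ge\gamma^k/3\ge1/B$. If also $\omega(x)\ge B^{-2}$, then $|\pi(x)|\le B$, and the bound follows. $\square$

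Shifts may accumulate at an isolated eigenvalue, so they need not be well separated. Part (b) of the following lemma serves as a substitute for separation.

**LEMMA 3.3.** *Assume (3.3), and let $m\ge jp$ and $\Psi_m>0$.*

*(a) We have $b<z_m\le B$ and $\omega(z_m)\ge B^{-2}$.*

*(b) Let $t<t'<m$, and suppose that $z_{t'}$ and $z_m$ are within $h=\delta/(48B)$ of $z_t$. If $\lambda$ is an undesired eigenvalue nearest to $z_t$, then*

$$\tfrac34|\lambda-z_t|\le|z_m-z_t|\le\tfrac32|\lambda-z_t|.$$

*Proof.* Let $P$ have degree at most $m+1$, and suppose that $|P(\lambda_i)|\le\kappa\Psi_m$ for $i>k$. Then $\chi P$ has degree at most $m+k+1$, and $\|\chi P\|\le\kappa\Psi_m$. By (2.3),

$$c_m(z_m)^{1/2}(z_m-a_m)\gamma^{k-1}|P(z_m)|\le\kappa\Psi_m .$$

Comparison with the undesired eigenvalues in (3.1), together with Lemma 3.2(a), gives

$$(z_m-a_m)c_m(z_m)|\psi_m(z_m)|\ge\tfrac18\gamma\sigma^2\Psi_m .$$

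Combining these inequalities, we obtain

$$|P(z_m)|\le\kappa B\,c_m(z_m)^{1/2}|\psi_m(z_m)|. \tag{3.6}$$

The choice $P=\psi_m$ shows that $\omega(z_m)\ge c_m(z_m)\ge B^{-2}$. Hence $z_m>b$ by Lemma 3.2(a). The choice $P=x\psi_m$ shows that $z_m\le B$.

For (b), take the polynomial

$$P(x)=\psi_m(x)\,\frac{x-\lambda}{(x-z_t)(x-z_{t'})},$$

which vanishes at $\lambda$. Every other undesired eigenvalue $x$ satisfies $\delta\le|x-\lambda|\le2|x-z_t|$, and hence $|x-z_{t'}|\ge\delta/4$. We may therefore use $\kappa=8/\delta$ in (3.6), which gives

$$|z_m-\lambda|\le\frac{8B}{\delta}|z_m-z_{t'}|\,|z_m-z_t|\le\tfrac13|z_m-z_t| .$$

The triangle inequality completes the proof. $\square$

The next lemma is a variant of [3, Lemma 2], and the averaging over two reference points in its proof comes from that paper. We need a form that permits decreasing weights and charges only for the length scales that actually occur.

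**LEMMA 3.4.** *Let $x_0,\dots,x_R$ be distinct real numbers, $R\ge1$. Let $U_0,\dots,U_R$ be nonnegative functions on these points with*

$$U_{t+1}(x)\le|x-x_t|\,U_t(x),\qquad U_t(x)\le U_t(x_t).$$

*If the distances $|x_t-x_0|$, $t\ge1$, lie in a union of intervals $[\alpha_i,\beta_i]\subset(0,\infty)$, $1\le i\le\nu$, then*

$$U_R(x_R)\le\Big(\prod_{i=1}^\nu\frac{4\beta_i}{\alpha_i}\Big)\,U_0(x_0)\prod_{t=1}^R|x_t-x_0| .$$

*Proof.* Let $x_0=0$. For $t\ge1$, let $Y_t$ consist of the largest negative and the smallest positive number among $x_t,\dots,x_R$, as far as these exist. Put

$$S_t=\sum_{y\in Y_t}\frac1{|y|},\qquad \mu_t(y)=\frac1{|y|S_t},\qquad G_t=\prod_{y\in Y_t}U_t(y)^{\mu_t(y)} .$$

We have $S_t\ge S_{t+1}$. Hence, in passing from $\mu_{t+1}$ to $\mu_t$, only the weight of $x_t$ can increase, and $U_t$ is maximal there. The inequality of arithmetic and geometric means gives

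$$G_{t+1}\le G_t\sum_{y\in Y_{t+1}}\mu_{t+1}(y)|y-x_t|=G_t\,\frac{|x_t|}{S_{t+1}}\sum_{y\in Y_{t+1}}\Big|\frac1{x_t}-\frac1y\Big| .$$

By symmetry, let $\xi=1/x_t>0$. Let $\xi_-$ and $\xi_+$ be the reciprocal moduli of the negative and the positive point of $Y_{t+1}$, with the value zero for a missing point. Then $S_{t+1}=\xi_-+\xi_+$ and $S_t=\xi_-+\max\{\xi,\xi_+\}$. The last sum is at most $\xi+\xi_-+|\xi-\xi_+|=2S_t-S_{t+1}$. Therefore

$$G_{t+1}\le|x_t|\,\frac{S_t}{S_{t+1}}\Big(2-\frac{S_{t+1}}{S_t}\Big)G_t .$$

Also $G_1\le2U_0(0)/S_1$, $G_R=U_R(x_R)$ and $S_R=1/|x_R|$. Multiplying these relations yields

$$U_R(x_R)\le2\,U_0(0)\prod_{t=1}^R|x_t|\ \prod_{t=1}^{R-1}\Big(2-\frac{S_{t+1}}{S_t}\Big).$$

Each factor of the last product is at most $\min\{2,S_t/S_{t+1}\}$. We may assume that the intervals are disjoint, since merging overlapping ones improves the claimed bound. The numbers $d_t=\min_{t'\ge t}|x_{t'}|$ are nondecreasing, and $1/d_t\le S_t\le2/d_t$. The factors for which $d_t$ and $d_{t+1}$ both lie in $[\alpha_i,\beta_i]$ thus have product at most $2\beta_i/\alpha_i$. At most $\nu-1$ factors remain, and the lemma follows. $\square$

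We can now prove the main result. Inequality (1.1) is the case $r=1$.

**THEOREM 3.5.** *Let the shifts satisfy (3.1). For integers $j\ge0$ and $r\ge1$, put $J=(r+1)(j+1)-2$. Then*

$$\operatorname{dist}(u_i,\mathbf E_J)\le\delta^{-1}B^6\,(B^4\rho_j)^r,\qquad 1\le i\le k. \tag{3.7}$$

*Proof.* If the method terminates by cycle $J$, the distance is zero by (3.2). This happens when $N_j\ge n$. In that case every shift from $z_{jp}$ on annihilates a new undesired eigenvalue, and $jp\ge n-\ell$, so termination occurs by cycle $2j\le J$. The bound is trivial if $\rho_j\ge B^{-4}$. We may therefore assume (3.3), and that the method has not terminated by cycle $J$.

Put $m_0=jp$ and $M=(J+1)p=m_0+r(j+1)p$. By Lemma 3.3(a), the points $z_{m_0},\dots,z_M$ lie in $(b,B]$. For $x\ge b$ and $m\ge m_0$, define

$$U_m(x)=\frac{x-a_m}{b-a_m}\,c_m(x)|\psi_m(x)| .$$

The quotient is nonincreasing in $m$ because $a_m$ is. Hence $U_{m+1}(x)\le|x-z_m|U_m(x)$, and $U_m$ is maximal at $z_m$.

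Fix $t$ with $m_0\le t\le M$. By Lemma 3.3, the distances from $z_t$ to $z_{t+1},\dots,z_M$ are covered by three intervals. These are $[h,B]$, a single point for the first later shift within distance $h$, and an interval of the form $[\alpha,2\alpha]$ for all further such shifts. Lemma 3.4 gives

$$U_M(z_M)\le\Lambda\,U_t(z_t)\prod_{m=t+1}^M|z_m-z_t|,\qquad \Lambda=\frac{128B}h=\frac{6144B^2}{\delta},$$

which also holds trivially for $t=M$. Let $W=\psi_{M+1}/\psi_{m_0}$. Lemma 3.1 shows that $c_t(z_t)|\psi_{m_0}(z_t)|\le|\psi_{m_0}(\lambda_k)|$, and Lemma 3.2 gives $b-a_t\ge\gamma/8$. Consequently,

$$U_M(z_M)\le\frac{8\Lambda}\gamma\,(z_t-\lambda_k)\,|W'(z_t)|\,|\psi_{m_0}(\lambda_k)|. \tag{3.8}$$

Let $Q$ be the polynomial of Lemma 3.2(b). Then $Q^r$ has degree $M-m_0$, and $|Q(z_t)|\le B^2\rho$ by Lemma 3.3(a). Interpolate $Q^r$ at the zeros of $W$, evaluate at $\lambda_k$, and apply (3.8):

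$$1\le\sum_{t=m_0}^M\frac{|Q(z_t)|^r\,|W(\lambda_k)|}{(z_t-\lambda_k)|W'(z_t)|}\le(M-m_0+1)(B^2\rho)^r\,\frac{8\Lambda}{\gamma}\,\frac{|\psi_{M+1}(\lambda_k)|}{U_M(z_M)} .$$

Since the undesired eigenvalues exceed $b$, we have $U_M(z_M)\ge\sigma^2\Psi_M$. Moreover, $|\psi_{M+1}(\lambda_k)|\le B|\psi_M(\lambda_k)|$ and $M-m_0+1\le rn\le r\sigma^{-2}$. It follows that

$$\frac{\Psi_M}{|\psi_M(\lambda_k)|}\le\frac{8r\Lambda B}{\gamma\sigma^4}\,(B^2\rho)^r .$$

Finally, let $P=\psi_M\chi/(x-\lambda_i)$. Then $P(A)v\in\mathbf E_J$, because $P/\psi_{Jp}$ has degree $\ell-1$. By (3.2), the component of this vector along $u_i$ has modulus at least $\sigma\gamma^{k-1}|\psi_M(\lambda_k)|$. The remainder has norm at most $\Psi_M$. Using $\sigma^{-3}\le B^2/64$, we find

$$\operatorname{dist}(u_i,\mathbf E_J)\le r\Lambda B^2\sigma^{-3}(B^2\rho)^r\le96\,r\,\delta^{-1}B^6(B^2\rho)^r .$$

Since $96r\le B^{2r}$, this proves (3.7). $\square$

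Larger values of $r$ show that the factor two disappears, to leading order, from any linear convergence bound.

**COROLLARY 3.6.** *Suppose that $\rho_j\le Ce^{-gj}$ for all $j$, where $C\ge1$ and $g>0$. For $0<\varepsilon<1$, put*

$$L=g^{-1}\log\frac{B^6}{\delta\varepsilon},\qquad L_0=2+g^{-1}\log(CB^4).$$

*With the shifts (3.1), there is a $J\le L+2\sqrt{LL_0}+2L_0$ such that $\operatorname{dist}(u_i,\mathbf E_J)\le\varepsilon$ for all $i\le k$.*

*Proof.* Apply Theorem 3.5 with $r=\lceil\sqrt{L/L_0}\,\rceil$ and $j=\lceil L_0-2+L/r\rceil$. Then $(B^4\rho_j)^r\le e^{-gL}$, and $J\le(r+1)(L_0+L/r)\le L+2\sqrt{LL_0}+2L_0$. $\square$

Any such bound for the unrestarted process may be used. This includes bounds based on the interval $[\lambda_{k+p+1},\lambda_n]$ discussed in [6, Section 4], although the shift rule never estimates that interval.

## 4. Algorithms.

The first algorithm generates the subspaces of Theorem 3.5.

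**ALGORITHM 4.1.** IRL-CW (Christoffel weight):

Input: $A,k,p,v,\varepsilon$; Output: $k$ Ritz pairs.

1. Carry out $k+p$ Lanczos steps and set $j=0$.
2. Stop if the $k$ smallest Ritz pairs from $\mathbf E_j$ have residual norms at most $\varepsilon$.
3. Update the moments as in Theorem 2.1, and obtain $\theta_k^{(j)}$, $\theta_{k+1}^{(j)}$ and $\omega_{N_j}$.
4. Determine $z_{jp},\dots,z_{(j+1)p-1}$ from (3.1) and apply them implicitly.
5. Carry out $p$ Lanczos steps, increase $j$ by one, and return to Step 2. $\square$

The algorithm stores no more long vectors than any other IRL method. Its record of the past consists of $O(N_j)$ scalars. Step 3 and the maximization in Step 4 do not involve $A$.

Theorem 3.5 holds at all accuracies in a single run. If one accuracy is fixed beforehand, a switch of strategy in the spirit of the two-pass Lanczos method removes both $\gamma$ and $\delta$ from the bound.

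**ALGORITHM 4.2.** IRL-CWS (Christoffel weight with switch):

Input: $A,k,p,v,\varepsilon$; Output: $k$ Ritz pairs.

1. Use the shifts (3.1) until the first cycle $j$ in which $\rho_j\le\varepsilon$.
2. Carry out $j$ more restarts, or fewer if the method terminates. Take the shifts, $p$ at a time, from $\theta^{(j)}_{k+1},\theta^{(j)}_{k+2},\dots$. $\square$

**THEOREM 4.3.** *Suppose that the switch occurs in cycle $j$. Let $\mathbf X$ be the span of the first $k$ Ritz vectors of the unrestarted process after $N_j$ steps. Let $\vartheta<\pi/2$ be the largest canonical angle between $\mathbf X$ and $\operatorname{span}\{u_1,\dots,u_k\}$. Then*

$$\operatorname{dist}(u_i,\mathbf E_{2j})\le\sigma^{-2}\tan\vartheta,\qquad 1\le i\le k.$$

*Proof.* All shifts exceed $\lambda_k$, so termination gives distance zero. If $N_j\ge n$, the method terminates by cycle $2j$. Otherwise $\mathbf X=\{q(A)R(A)v:\deg R<k\}$, where the zeros of $q$ are the $(j+1)p$ undesired Ritz values. Step 2 applies all but $p$ of these as shifts. Hence $\psi_{jp}(A)\mathbf X\subset\mathbf E_{2j}$.

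The space $\mathbf X$ contains a vector $u_i+f$ with $f\in\operatorname{span}\{u_{k+1},\dots,u_n\}$ and $\|f\|\le\tan\vartheta$. Multiply it by $\psi_{jp}(A)/\psi_{jp}(\lambda_i)$, and use (3.2) and Lemma 3.1. $\square$

## 5. Lower bounds.

A *shift strategy* is any deterministic rule that selects real shifts from everything computed so far, including the long vectors. Exact shifts and the Leja shifts of [6] are examples. In this section the matrices are not rescaled, and $\delta$ refers to the spectrum after rescaling to $[0,1]$.

Let $T_\tau$ be the tridiagonal matrix of order $M$ with off-diagonal entries one and diagonal $(0,\dots,0,\tau)$, where $0\le\tau\le1$. Then

$$\det(zI-T_\tau)=D_M(z)-\tau D_{M-1}(z),\qquad D_M^2-zD_MD_{M-1}+D_{M-1}^2=1, \tag{5.1}$$

where $D_M(2\cos\phi)=\sin((M+1)\phi)/\sin\phi$. Starting from $e_1$, the first $M-1$ matrix-vector products involve only vectors orthogonal to $e_M$. They are therefore independent of $\tau$.

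**THEOREM 5.1.** *For all $k,p,j\ge1$ and every shift strategy, there are $A$ and $v$ such that $\rho_j=0$, while none of $\mathbf E_0,\dots,\mathbf E_{2j-1}$ contains an eigenvector of $A$.*

*Proof.* Take $n=M=N_j$, $A=T_\tau$ and $v=e_1$. Then $\rho_j=0$. The first $jp$ shifts are selected after at most $n-p$ products, so they do not depend on $\tau$. By (5.1), each is an eigenvalue for at most one $\tau$. Choose $\tau$ so that none is an eigenvalue.

A nonzero vector in one of the stated subspaces has the form $P(A)v$, where $P$ vanishes at no more than $(j-1)p+\ell-1\le n-2$ eigenvalues. Such a vector is not an eigenvector. $\square$

This argument concerns exact eigenvectors. The next theorem shows that the obstruction is already present at very low accuracy, and with $\sigma$ and $\delta$ only polynomially small.

**THEOREM 5.2.** *For $0<\eta\le1/5$ there is a constant $c>0$ with the following property. Let $n\ge5/\eta$ and $k+p\le\eta n$. For every shift strategy there are a matrix $A$ of order $n$ and a vector $v$, with $\sigma,\delta\ge cn^{-2}$, such that the angle between $u_1$ and $\mathbf E_J$ exceeds $\pi/4$ whenever $N_J\le(2-5\eta)n$.*

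The unrestarted process solves this problem exactly with $n$ products.

*Proof.* Put $d=\lceil\eta n\rceil$ and $M=n-d-1$. The hypotheses give $\ell\le M-d$ and $(2-5\eta)n\le2M-d-\ell$. With $0<\epsilon\le1/2$ to be chosen later, let

$$A=\operatorname{diag}(y_0,\dots,y_d)\oplus T_\tau,\qquad y_i=-3+\epsilon\,(i/d)^2 .$$

Let $v$ be the unit vector in the direction of $\big(1/(4\sqrt d),1,\dots,1\big)\oplus e_1$.

The eigenvalues of $T_\tau$ are $\xi_i=2\cos\phi_i$, with eigenvectors $(\sin t\phi_i)_{t=1}^M$. Monotonicity in $\tau$, and the explicit cases $\tau=\pm1$, show that

$$\frac{(2i-1)\pi}{2M+1}\le\phi_i\le\frac{2i\pi}{2M+1}.$$

It follows that

$$|\xi_i-\xi_{i'}|\ge4\sin^2\frac{\phi_i-\phi_{i'}}2\ge\Big(\frac{i-i'}{M+1}\Big)^2. \tag{5.2}$$

Also, each unit eigenvector of $T_\tau$ has a first component of modulus at least $(M+1)^{-3/2}$. Thus $\sigma,\delta\ge cn^{-2}$, provided that $\epsilon$ depends only on $\eta$.

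We first choose $\tau$. For every real $z$,

$$\int_0^1\sum_{i=1}^M\log\frac{4+|z|}{|z-\xi_i|}\,d\tau\le C_1M \tag{5.3}$$

with an absolute constant $C_1$. For $|z|\ge3$, each quotient is at most $7$. For $|z|\le3$, (5.1) gives $\max\{|D_M(z)|,|D_{M-1}(z)|\}\ge5^{-1/2}$. Hence $\int_0^1\log|\det(zI-T_\tau)|\,d\tau$ is bounded below by an absolute constant, and (5.3) follows in this case too.

The first $M-\ell$ shifts are selected after at most $M-1$ products, so they are independent of $\tau$. Define

$$\varphi_m(x)=\prod_{t<m}\frac{x-z_t}{4+|z_t|}.$$

Each factor has modulus at most one in the complex disk $|x|\le4$. By (5.3), some $\tau$ satisfies $\sum_i\log(1/|\varphi_{M-\ell}(\xi_i)|)\le C_1M^2$. Fix this $\tau$. The terms of the sum are nonnegative, and $d\ge\eta M$. Hence there is a set $\Xi$ of $M-d$ eigenvalues of $T_\tau$ such that

$$|\varphi_m(\xi)|\ge e^{-C_1M/\eta},\qquad \xi\in\Xi,\quad m\le M-\ell. \tag{5.4}$$

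Suppose now that $N_J\le2M-d-\ell$, and that $P(A)v\in\mathbf E_J$ makes an angle of at most $\pi/4$ with $u_1$. Normalize so that $P(y_0)=1$. Then

$$\sum_{i=1}^dP(y_i)^2+\|P(T_\tau)e_1\|^2\le\frac1{16d},$$

and therefore

$$\sum_{i=1}^d|P(y_i)|\le\tfrac14,\qquad |P(\xi_i)|\le(M+1)^{3/2}. \tag{5.5}$$

We can write $P=\varphi_mR$ with $m=\min\{Jp,M-\ell\}$, where

$$\deg R\le\max\{\ell-1,\ N_J-1-M+\ell\}<M-d .$$

Thus $R$ equals its interpolant on $\Xi$. By (5.2), the denominators of the Lagrange polynomials have modulus at least $(M!/(M+1)^M)^4\ge e^{-4M}$. Their numerators are at most $6^M$ for $|x|\le4$. Together with (5.4) and (5.5), this shows that $|P(x)|\le C_2^M$ in that disk, where $C_2\ge1$ depends only on $\eta$. Cauchy's estimate now bounds the divided difference:

$$|P[y_0,\dots,y_d]|\le C_2^M. \tag{5.6}$$

On the other hand, $\prod_{t\ge1}|y_t-y_0|\le\epsilon^d$. For $i\ge1$,

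$$\frac{\prod_{t\ne i}|y_t-y_i|}{\prod_{t\ge1}|y_t-y_0|}=\frac{(d-i)!\,(d+i)!}{2\,(d!)^2}\ge\frac12 .$$

The explicit formula for the divided difference and (5.5) therefore give

$$|P[y_0,\dots,y_d]|\ge\epsilon^{-d}\big(1-2\cdot\tfrac14\big)=\tfrac12\epsilon^{-d}.$$

For $\epsilon=(3C_2)^{-1/\eta}$, this contradicts (5.6). $\square$

## 6. Conclusion.

In exact arithmetic, an implicit restart discards vectors but no spectral information. Its unavoidable cost is that shifts must be applied before that information is complete. Leja shifts with Christoffel weights limit this cost to a factor two in the number of restarts, up to the constant in (1.1), and no deterministic strategy has a smaller worst-case factor.

Two questions remain open. We do not know whether the factor $\delta^{-1}$ can be removed from (1.1) without a switch such as that of Algorithm 4.2. Also, the recovery in Theorem 2.1 can be ill-conditioned, and we have neither analyzed nor tested the algorithms in floating-point arithmetic.

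## REFERENCES

[1] N. Agarwal, S. Goel and C. Zhang, *Acceleration via fractal learning rate schedules*, arXiv:2103.01338, 2021.

[2] K. Aishima, *Global convergence of the restarted Lanczos and Jacobi–Davidson methods for symmetric eigenvalue problems*, Numer. Math., 131 (2015), pp. 405–423.

[3] V. Andrievskii and F. Nazarov, *A simple upper bound for Lebesgue constants associated with Leja points on the real line*, arXiv:2111.04607, 2021.

[4] C.A. Beattie, M. Embree and D.C. Sorensen, *Convergence of polynomial restart Krylov methods for eigenvalue computations*, SIAM Rev., 47 (2005), pp. 492–515.

[5] D. Calvetti and L. Reichel, *Adaptive Richardson iteration based on Leja points*, J. Comput. Appl. Math., 71 (1996), pp. 267–286.

[6] D. Calvetti, L. Reichel and D.C. Sorensen, *An implicitly restarted Lanczos method for large symmetric eigenvalue problems*, Electron. Trans. Numer. Anal., 2 (1994), pp. 1–21.

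[7] A.A. Casulli, D. Kressner and N. Shao, *Lanczos with compression for symmetric eigenvalue problems*, arXiv:2602.20948, 2026.

[8] J. Cullum and R.A. Willoughby, *Lanczos Algorithms for Large Symmetric Eigenvalue Computations*, Vol. 1, Birkhäuser, Boston, MA, 1985.

[9] J.L.M. van Dorsselaer, M.E. Hochstenbach and H.A. van der Vorst, *Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 837–852.

[10] G.H. Golub and M.D. Kent, *Estimates of eigenvalues for iterative methods*, Math. Comp., 53 (1989), pp. 619–626.

[11] L. Guo, A. Narayan, L. Yan and T. Zhou, *Weighted approximate Fekete points: sampling for least-squares polynomial approximation*, SIAM J. Sci. Comput., 40 (2018), pp. A366–A387.

[12] C. Pouchol, *Lebesgue constants of Leja sequences: a universal lower bound and improved upper bounds on the real line*, arXiv:2607.01836, 2026.

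[13] D.C. Sorensen, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 357–385.
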